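# An $O(n^2\sqrt{\log n})$ Bound on Comparisons and Additions for the All-Pairs Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that $O(n^2\sqrt{\log n})$ comparisons and additions suffice, deterministically and in the worst case, for distance matrix multiplication (DMM) and for the all-pairs shortest path problem with real costs and no negative cycles. The model is Fredman's: operations on real numbers are counted, and deciding which operation comes next is free. The result is therefore not a bound on RAM time. The best published bound we know is $O(n^2\log^2 n)$. In particular, all distances in a dense graph can be found with fewer operations than are needed to sort its edge costs. In the same model we find the $k$ smallest sums for every entry of the product with $O(n^2(\sqrt{k\log n}+k))$ operations, which is optimal for $k\ge\log n$.

## 1 Introduction

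The distance product of two real $(n,n)$-matrices $A$ and $B$ is given by

$$c_{ij}=\min_{r=1}^{n}\{a_{ir}+b_{rj}\}.$$

We ask how many operations on real numbers are needed to compute it, and hence to solve the all-pairs shortest path (APSP) problem. An *operation* is an addition, a subtraction or a three-way comparison. All other work may depend on the input only through the outcomes of comparisons, and is free. Subtractions are only a convenience, since intermediate values can be kept as formal differences of two sums.

Fredman [5] proved that $O(n^{5/2})$ operations suffice. His way of comparing differences underlies a long series of RAM algorithms, including the $O(n^3\log\log n/\log n)$ algorithm of Takaoka [14], which is our starting point, and that of Williams [15]. Truly subcubic RAM algorithms are now known [2], [4]. For the operation count, Pettie [13] obtained $O(mn\log\alpha(m,n))$ on graphs with $m$ edges. The decision trees of Kane, Lovett and Moran [10], applied to the forms $a_{ir}+b_{rj}-a_{is}-b_{sj}$, give $O(n^2\log^2n)$.

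On the other side, Yao, Avis and Rivest [16] announced an $\Omega(n^2\log n)$ lower bound for linear decision trees. Graham, Yao and Yao [8] then showed that counting shortest path patterns, or faces of the associated polyhedron, cannot give more than order $n^2$. That left open whether $n^2\log n$ is a lower bound. We show that it is not, even when additions are charged.

**THEOREM 1** *In the model above, the distance product of two real $(n,n)$-matrices can be computed deterministically with $O(n^2\sqrt{\log n})$ operations. The same holds for all distances in an $n$-vertex directed graph with real costs and no negative cycles.*

We can learn the signs of all short sums of a set of numbers at a cost of $O(\log n)$ per number. We pay this price for only $O(n^2/\sqrt{\log n})$ numbers, called pivots. Every matrix entry is bounded from below by a short sum of pivots, and these bounds rule out all but $O(n^2\sqrt{\log n})$ of the $n^3$ candidate sums. One improvement of the bounds costs $O(n^2)$ and halves the number of candidates. To avoid paying for $\log n$ such improvements, we carry out most of them on small batches of entries and transfer the result to the other entries.

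Comparing each element with thresholds taken from a sorted sample goes back to the randomized set maxima algorithm of Goddard, Kenyon, King and Schulman [7]. A recent deterministic set maxima algorithm [17] bounds the number of possible traces of a computation, and our count of scripts in Section 6 is in the same spirit. In set maxima each candidate is one unknown, whereas here it is a sum of two.

Sections 2 and 3 prepare two tools. Section 4 describes what the algorithm maintains, Section 5 the halving step, and Section 6 the batches. Section 7 proves Theorem 1. Sections 8 and 9 treat the $k$-minima product and the $k$-maximum subarray problem of [14], and Section 10 concludes. Logarithms are to base 2, and $n$ is assumed to be large.

## 2 Signs of short sums

A *form* is a linear form with integer coefficients. Its *length* is the sum of the absolute values of its coefficients. We use the fact that $m$ forms in $d$ variables have at most $(2em)^d$ sign vectors [10, Lemma 2.1].

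The next lemma combines the pigeonhole argument of [10], the sample compression argument of [12], and Fredman's weighted insertion [6]. It saves a logarithm over [10] by keeping one set of weights through all rounds.

**LEMMA 1** *Let $w$ be a constant and $d\ge2$. Given $x\in\mathbb R^d$, the signs at $x$ of all forms of length at most $w$ can be found with $O(d\log d)$ operations.*

*Proof.* Say that a set $S$ of forms *settles* $f$ if $f$ has the same sign at all points that induce the same weak order on $S\cup\{0\}$ as $x$ does. We first show that every set $S$ of forms of length at most $w$ has a subset of size at most $s=O(d)$ that settles all of $S$.

For the forms vanishing at $x$, keep a basis of their span. Scan the positive forms in increasing order, keeping a form unless those already kept settle it. Let $f_1,\dots,f_m$ be kept. The subset sums of the differences $f_{i+1}-f_i$ have length at most $2wm$, so they take at most $2^d\binom{2wm+d}{d}$ values. If $m$ exceeds a suitable multiple of $d$, this is less than $2^{m-1}$. Then $\sum\gamma_i(f_{i+1}-f_i)=0$ for some $\gamma_i\in\{-1,0,1\}$ whose last nonzero member is $\gamma_p=-1$. Hence

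$$f_{p+1}=f_1+\sum_{i<p}(1+\gamma_i)(f_{i+1}-f_i),$$

so $f_1,\dots,f_p$ settle $f_{p+1}$, a contradiction. The negative forms are treated symmetrically. We may take $s\ge d$.

Let $U$ be the set of forms whose signs remain to be found. Call a sequence $S$ of $10s$ members of $U$ *bad* for $x$ if it settles less than half of $U$. In a bad sequence, the forms at some set of at most $s$ positions settle all the others, while settling less than half of $U$. So a sequence of independent uniform draws is bad with probability at most $(10e)^s2^{-9s}\le2^{-d}$.

Let $\Sigma$ be the set of sign vectors, on the forms of length at most $2w$, that are consistent with the comparisons made so far. Initially $\log|\Sigma|=O(d\log d)$. Whether $S$ is bad depends only on the weak order of $S\cup\{0\}$, which the sign vector determines. In each round we choose an $S$ that is bad for at most a $2^{-d}$ fraction of $\Sigma$. We evaluate its forms, sort them together with 0, and delete the settled forms from $U$. Either $U$ halves or $\Sigma$ shrinks by a factor $2^d$. Thus there are $O(\log d)$ rounds.

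We sort by insertion. Weight each possible position of the new element, including positions of equality, by the number of members of $\Sigma$ that put it there. At most two comparisons test the weighted median position, and they either finish the insertion or halve $\Sigma$. There are $O(d\log d)$ insertions and $O(d\log d)$ halvings in all. $\square$

## 3 Thinning a family of lists

We need a deterministic substitute for random sampling. It repeats a low-discrepancy halving (see [9]), using orders that are known only approximately.

We use the $\varepsilon$-net theorem [3] in the following form. Given a probability distribution on finitely many forms in $d$ variables, and $0<\eta<1$, there is a *net* of $O(d/\eta^2)$ of these forms with this property: if two points give the same signs on the net, they give different signs on a set of measure at most $\eta$. The theorem applies because the sets of disagreement are a fixed Boolean combination of four halfspaces, and so have VC-dimension $O(d)$.

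Suppose $h$ *items* are divided among at most $N$ lists. Every item has a *colour*, and the items of one list have distinct colours. The colours own disjoint sets of real variables, $d$ variables in all, and there are $d'$ further *shared* variables. The value of an item is a form of length at most 3 in the shared variables and those of its colour. Let $\rho_g(\theta)$ be the number of items of list $g$ with value less than $\theta$. From now on $\epsilon=10^{-4}$.

**LEMMA 2** *Let $L\ge0$ be an integer with $2^L\le\epsilon^2h/(200N)$. With $O(d+d'L^9)$ operations we can retain at most a $2^{1-L}$ fraction of the colours so that*

$$\sum_g\max_\theta|\rho_g(\theta)-2^L\rho'_g(\theta)|\le\epsilon h,\tag{1}$$

*where $\rho'_g$ counts only the items of retained colours.*

*Proof.* Give each colour a weight equal to its share of the number of colours plus its share of the $d$ variables. The total weight is 2. In each of $L$ steps we split the current colours into two classes and retain the lighter one. After $l$ steps the weight is at most $2^{1-l}$.

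Let $h_l$ be the number of items left after $l$ steps, and let $E_l$ be the left side of (1) at that time, with $l$ in place of $L$. We show by induction that $E_l\le\epsilon h$. Taking $\theta$ large, this implies $2^lh_l\le2h$.

Consider step $l=0,\dots,L-1$. Pick a remaining item uniformly, then a second one uniformly from the same list, and take the difference of their values. This defines a distribution on forms. We find the signs on a net for it, with parameter $\eta_l$ given by $\sqrt{\eta_l}=\epsilon/(16(l+1)^2)$. This costs $O((2^{-l}d+d')(l+1)^8)$ operations, which sums to the stated bound. Let $z$ be any point with these signs.

Order each list by the true values and also by the values at $z$, breaking ties by the same fixed rule. Suppose list $g$ has $m_g$ items left, and $I_g$ pairs are ordered differently. The net gives $\sum_g I_g/m_g\le\eta_lh_l$, where empty lists are omitted. By the Cauchy–Schwarz inequality,

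$$\sum_g\sqrt{I_g}\le h_l\sqrt{\eta_l}.$$

Give the colours independent random signs. The signs within a list are independent. By Doob's inequality, the largest absolute sum of signs over a prefix of the $z$-order of list $g$ has expectation at most $2\sqrt{m_g}$. Fix signs for which these maxima total at most $2\sqrt{Nh_l}$. They define the two classes.

Take prefixes of equal size in the two orders of list $g$. If each has $\delta$ items outside the other, then $\delta^2\le I_g$. Their sums of signs thus differ by at most $2\sqrt{I_g}$. Whichever class is retained, it follows that

$$E_{l+1}\le E_l+2^l\left(2\sqrt{Nh_l}+2h_l\sqrt{\eta_l}\right)\le E_l+2\sqrt{2^{l+1}Nh}+4h\sqrt{\eta_l}.$$

Over all $l<L$, the middle terms sum to at most $7\sqrt{2^LNh}\le\epsilon h/2$, and the last terms to at most $\epsilon h/2$. As $E_0=0$, the induction is complete. $\square$

## 4 Distance matrix multiplication by pivots

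Put $N=n^2$. We write $u=(i,r)$ for a position in $A$ and $v=(r,j)$ for a position in $B$. A pair $(u,v)$ with the same middle index $r$ is a *triple*. For a quantity such as $\hat c_{ij}$, indexed by the outer indices, we also write $\hat c_{uv}$.

The algorithm maintains a growing set of computed real numbers, the *pivots*. Whenever pivots are added, it performs a *refresh*: it applies Lemma 1 with $w=14$ to all pivots. Afterwards the sign of any form of length at most 14 in the pivots is free. The algorithm also maintains the following.

* A set $W$ of middle indices. For $r\in W$, all entries of column $r$ of $A$ and row $r$ of $B$ are pivots. We put $\hat c_{ij}=\min_{r\in W}\{a_{ir}+b_{rj}\}$, a form of length 2 in the pivots.
* Lower bounds $\hat a_u\le a_u$ and $\hat b_v\le b_v$ for all positions, each a form of length at most 5 in the pivots.

These forms are kept symbolically, and evaluated at cost $O(1)$ only when needed. Initially $W=\{1\}$, and every lower bound is the smallest entry of the two matrices, which is made a pivot. This costs $O(N)$.

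A triple is *live* if

$$\hat a_u+\hat b_v<\hat c_{uv}.$$

The set of live triples is known for free. Since $W$ only grows and the lower bounds only increase, this set only shrinks. A triple that is not live satisfies $a_u+b_v\ge\hat c_{uv}$. So if $h$ triples are live, we can finish the product with $O(N+h)$ operations, by taking for each $(i,j)$ the minimum of $\hat c_{ij}$ and its live sums.

For sets $X$ and $Y$ of positions in $A$ and $B$, let $\Lambda(X,Y)$ be the number of live triples in $X\times Y$.

## 5 How to halve the number of live triples

**LEMMA 3** *Let $\Lambda(X,Y)=DN$ with $D\ge200/\epsilon^2$. We can reduce $\Lambda(X,Y)$ to at most half its value using $O(|X|+|Y|+N/\sqrt D)$ operations, $O(N/D)$ new pivots and two refreshes.*

*Proof.* Let $H$ be the set of live triples in $X\times Y$, and $h=|H|$. Let $L$ be the largest integer with $2^L\le\epsilon^2D/200$. Note that $D\le n$.

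*Step 1: upper bounds for the product.* Apply Lemma 2 to $H$, with one list for each $(i,j)$. A triple has value $a_u+b_v$, and its colour is its middle index. Colour $r$ owns the entries of $X$ in column $r$ and of $Y$ in row $r$.

Let $W'$ consist of the retained colours and the index 1. Add $W'$ to $W$, which creates $O(N/D)$ pivots, and refresh. Put $c'_{ij}=\min_{r\in W'}\{a_{ir}+b_{rj}\}$. Call a triple of $H$ a *violator* if $a_u+b_v<c'_{uv}$. No retained triple is a violator, so by (1) there are at most $\epsilon h$ violators.

*Step 2: lower bounds for $B$.* Apply Lemma 2 to $H$ again, now with one list for each $v\in Y$. A triple has value $a_u-c'_{uv}$ and colour $u$. The $O(N/D)$ entries that occur in $c'$ are the shared variables. Make $a_u$ a pivot for each retained $u$, and refresh. The order of the retained items is now known.

Let list $v$ have $h_v>0$ items, and let $e_v$ be its term in (1). It contains $\rho_v(-b_v)$ violators. Let $\theta_v$ be its $\lceil2^{-L}h_v/100\rceil$-th smallest retained value. If this value exists and $b_v\ge-\theta_v$, we *accept* $v$ and put $b'_v=-\theta_v$, a form of length 3. In that case

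$$\#\{(u,v)\in H: a_u+b'_v<c'_{uv}\}=\rho_v(\theta_v)\le h_v/100+e_v.\tag{2}$$

If $\theta_v$ exists but $v$ is not accepted, then $\rho_v(-b_v)\ge h_v/100-e_v$. If $\theta_v$ does not exist, then $e_v\ge0.99h_v$. In both cases $h_v\le100(e_v+\rho_v(-b_v))$. So at most $200\epsilon h$ triples lie in lists that are not accepted. Let $H'$ consist of the other triples of $H$.

*Step 3: lower bounds for $A$.* Suppose $u$ lies in $h_u>0$ triples of $H'$. Let $a'_u$ be the $\lceil h_u/4\rceil$-th largest of the values $c'_{uv}-b'_v$ over these triples. It is a form of length 5, and is identified for free. Accept $u$ if $a_u\ge a'_u$.

If $u$ is accepted, fewer than $h_u/4$ of these triples satisfy $a'_u+b'_v<c'_{uv}$. If not, at least $h_u/4$ of them are counted in (2). Hence the positions $u$ that are not accepted lie in at most $4(h/100+\epsilon h)$ triples of $H'$.

For the accepted positions, replace $\hat a_u$ by $\max(\hat a_u,a'_u)$ and $\hat b_v$ by $\max(\hat b_v,b'_v)$. Since $\hat c\le c'$, the number of triples of $H$ still live is at most

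$$200\epsilon h+h/4+4(h/100+\epsilon h)<h/2.\tag{3}$$

The two uses of Lemma 2 cost $O(|X|+|Y|+(N/D)\log^9D)$. Each acceptance test costs $O(1)$. $\square$

## 6 How to transfer bounds from a batch

Put

$$\ell=\lceil\log n\rceil,\qquad q=\lceil\ell^{1/3}\rceil,\qquad\Gamma=2^{\sqrt\ell},\qquad\beta_j=\lceil N/q^j\rceil\quad(j=0,1,2).$$

Note that $\Gamma$ exceeds every fixed power of $\ell$. In this section we bring the number of live triples down to $\Gamma^2N$.

The following procedure achieves $\Lambda(X,Y)\le M$ for $|X|\le q\beta$, where $\beta$ is $\beta_1$ or $\beta_2$. It uses an *inner procedure* that does the same job for sets of size at most $\beta$. Put $M'=M/\ell$. We shall always have $M'\ge\Gamma N$.

**Algorithm E: Extension over $X$**

1. Set $X'=X$. While $|X'|>\beta$, repeat lines 2–5.
2. Choose a *batch* $Z\subseteq X'$ of size $\beta$, by the rule given below.
3. Use the inner procedure to achieve $\Lambda(Z,Y)\le M'$.
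4. Choose $S\subseteq Y$ by Lemma 4. Compute the values $\hat b_v$ for $v\in S$, make them new pivots, and refresh. For every position $u$ of $A$, define
$$\tau_u=\max\{\hat c_{uv}-\hat b_v: v\in S,\ (u,v)\text{ a triple}\}.\tag{4}$$
5. *Test.* Say that $u\in X'$ *passes* if $a_u\ge\tau_u$. If at least half of $X'$ passes, the test *succeeds*. In that case, for each passing $u$, replace $\hat a_u$ by $\max(\hat a_u,\tau_u)$ and remove $u$ from $X'$. Otherwise the test *fails*.
6. After the loop, use the inner procedure to achieve $\Lambda(X',Y)\le M'$.

An empty maximum in (4) is $-\infty$. Otherwise $\tau_u$ is a form of length 3 in the pivots. Extension over $Y$ is defined symmetrically.

**LEMMA 4** *Without any operations we can choose $S$ so that $|S|\le N/\Gamma$, at least $9/10$ of $Z$ passes, and at most $160q^2M'$ triples of $X'\times Y$ satisfy $\tau_u+\hat b_v<\hat c_{uv}$.*

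*Proof.* Put each $v\in Y$ in $S$ independently with probability $\sigma=\beta/(40M')$. Consider three counts.

* The size of $S$ has mean at most $\sigma N$.
* The number of live triples in $Z\times S$ has mean at most $\beta/40$.
* The number of triples of $X'\times Y$ with $\hat c_{uv}-\hat b_v>\tau_u$ has mean at most $N/\sigma$. To see this, list the triples at $u$ by decreasing $\hat c_{uv}-\hat b_v$. Those counted all precede the first one with $v\in S$.

By Markov's inequality, some $S$ keeps all three counts within four times these bounds. The counts depend only on known signs, so we can find such an $S$ for free. If $u\in Z$ does not pass, then $\hat a_u\le a_u<\tau_u$, so $u$ lies in a live triple of $Z\times S$. There are at most $\beta/10$ such $u$. $\square$

One call of Algorithm E has at most $\lceil\log q\rceil$ successful tests. So if it terminates, then

$$\Lambda(X,Y)\le(160q^2\lceil\log q\rceil+1)M'\le M.$$

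It remains to choose the batches so that few tests fail. The thresholds (4) are known only after the batch has been processed. However, they depend on so few numbers that one batch can be representative for all possible futures.

Put $P=\ell^2$ and $p=\lfloor N/\sqrt\Gamma\rfloor$. Consider a sequence of at most $P$ tests, numbered chronologically, that uses at most $p$ pivots. Let $\tau_{\phi,u}$ be the threshold (4) of position $u$ in test $\phi$. It is defined for all positions of the tested matrix, whether or not they take part in the test.

The *profile* of $u$ is the set of 0/1 vectors $([y\ge\tau_{\phi,u}])_\phi$ for real $y$, where $\phi$ ranges over the tests of the matrix containing $u$. A profile has at most $P+1$ members. The *script* of the sequence records which matrix each test concerns, and the profiles of all positions.

A script is determined by the following data.

* For each test: its matrix, the sets $W$ and $S$, and the names of the pivots that represent the entries belonging to $W$ and the values belonging to $S$. This takes $O(p\ell)$ bits per test.
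* The signs of all forms of length at most 6 in the pivots. There are $2^{O(p\ell)}$ possibilities.

Let $\Omega$ be the set of scripts obtained from all such data. It depends only on $n$, and

$$\log|\Omega|=O(Pp\ell)=o(\beta_2).\tag{5}$$

**The rule for line 2.** Fix $\omega\in\Omega$ and $\phi\le P$. The *candidates* of $u$ are the members of its profile in $\omega$ that agree with all outcomes that $u$ has had so far. *Predict* that $u$ passes if at least half of its candidates have a 1 in place $\phi$. If $\omega$ and $\phi$ do not fit the history, so that this is undefined, predict that $u$ does not pass.

Choose $Z$ so that, for every pair $(\omega,\phi)$, the fractions of $Z$ and of $X'$ predicted to pass differ by at most $1/10$. By Hoeffding's inequality, a uniformly random $Z$ violates this for a given pair with probability at most $2e^{-\beta/50}$. By (5), a suitable $Z$ exists. Choosing it takes no operations.

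We now nest the extensions. Put $t_0=q^2$ and $t_1=q$.

**Algorithm $R_j(X,Y,M)$, for $|X|,|Y|\le\beta_j$**

* If $j=2$, apply Lemma 3 until $\Lambda(X,Y)\le M$.
* If $j<2$, repeat the following *stage* while $\Lambda(X,Y)>M$. Set $M_1=\max(M,2^{-t_j}\Lambda(X,Y))$, and run Algorithm E over $X$ with target $M_1$. Its inner procedure is Algorithm E over $Y$, whose inner procedure is $R_{j+1}$. Both extensions use $\beta=\beta_{j+1}$.

## 7 Analysis of the number of operations

**LEMMA 5** *On the full matrices with $M=\Gamma^2N$, Algorithm $R_0$ terminates after $O(Nq\log^4\ell)$ operations, with at most $p$ pivots.*

*Proof.* At most four extensions are nested, so every target is at least $\Gamma^2N/\ell^4\ge\Gamma N$. Call a test, or an application of Lemma 3, a *step*. Each step adds $O(N/\Gamma)$ pivots.

Stop the run after $P$ steps if it lasts that long. The stopped run has at most $p$ pivots, so its script $\omega^*$ belongs to $\Omega$. We show that it has fewer than $P$ steps, and hence is the whole run.

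Consider a failed test $\phi$, and the predictions for $(\omega^*,\phi)$ made when its batch was chosen. At least $\beta/10$ members of $X'$ were predicted wrongly. Otherwise, by Lemma 4, more than $8/10$ of $Z$ was predicted to pass. Then more than $7/10$ of $X'$ was predicted to pass, so more than $6/10$ of $X'$ did pass, and the test would have succeeded.

Under $\omega^*$, the vector given by the true value of an entry is always one of its candidates. A wrong prediction at least halves its candidates between the choice of the batch and the end of the test.

Now fix one call of $R_j$ with $j<2$, and count only its own tests, not those of deeper calls. For its tests of $A$, the periods from batch choice to test are disjoint, and the same holds for $B$. So each position in $X$ or $Y$ is predicted wrongly at most $\log(P+1)$ times in these tests. Over all stages together, the number of failed tests is at most

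$$\frac{2\beta_j\log(P+1)}{\beta_{j+1}/10}=O(q\log\ell).\tag{6}$$

The call of $R_0$ has at most $q$ stages, since initially $\Lambda\le nN$ and $\ell\le q^3$. A call of $R_{j+1}$ starts with $\Lambda$ at most $2^{t_j}\ell^2$ times its target. Thus a call of $R_1$ has $O(q)$ stages, and a call of $R_2$ applies Lemma 3 $O(q)$ times.

It follows that a call of $R_0$ or $R_1$ makes $O(q)$ extensions over $X$. By (6) and the bound on successful tests, these contain $O(q\log\ell)$ tests. They therefore start $O(q\log\ell)$ extensions over $Y$. By (6) again, the call makes $Q=O(q\log^2\ell)$ tests and calls of $R_{j+1}$ in all.

The whole run thus has $O(Q+Q^2+Q^2q)=O(\ell\log^4\ell)$ steps, which is less than $P$.

Apart from refreshes, a step belonging to $R_j$ costs $O(\beta_j)$. For $j=2$ this uses $N/\sqrt\Gamma\le\beta_2$. The total is

$$O(Q\beta_0+Q^2\beta_1+Q^2q\beta_2)=O(Nq\log^4\ell).$$

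By Lemma 1, the refreshes cost $O(Pp\ell)=o(N)$. $\square$

*Proof of Theorem 1.* Initialize as in Section 4 and apply Lemma 5. This costs $o(N\sqrt\ell)$ and leaves at most $\Gamma^2N$ live triples.

Next apply Lemma 3 to the full matrices until at most $N\sqrt\ell$ triples are live. There are $O(\log\Gamma)=O(\sqrt\ell)$ applications, each costing $O(N)$ apart from refreshes.

The parameter $D$ at least halves from one application to the next, and exceeds $\sqrt\ell$ in each. So the application with parameter $D$ ends with at most $p+O(N/D)$ pivots in all. The refreshes therefore cost

$$O\Big(\sum_D(p+N/D)\,\ell\Big)=O(p\ell^{3/2}+N\sqrt\ell)=O(N\sqrt\ell).$$

Finishing as in Section 4 costs another $O(N\sqrt\ell)$. This proves the bound for DMM.

For APSP, give each missing edge a cost equal to three times the sum of the absolute values of the edge costs. This creates no negative cycle and changes no finite distance, and reachability is known for free. The standard recursive closure [1, Section 5.9] uses two closures and six distance products of half the size, together with $O(n^2)$ comparisons. The recurrence $T(n)\le2T(n/2)+O(n^2\sqrt{\log n})$ gives the result. $\square$

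Every comparison made is a sign test of a linear form in the input. So the same bound holds for the depth of deterministic linear decision trees. It also holds for checking a proposed distance matrix, which takes only $n^2$ further comparisons.

## 8 Generalization to k minima

Takaoka [14] considered the product in which each entry consists of the $k$ smallest sums $a_{ir}+b_{rj}$. For small $k$, his bound is $k$ times that for ordinary DMM. In our model a factor $\sqrt k$ suffices until the size of the output takes over.

**THEOREM 2** *In the model of Section 1, for $1\le k\le n$, the $k$ smallest sums of every entry can be found, not necessarily in sorted order, with $O(n^2(\sqrt{k\log n}+k))$ operations. For $k\ge\log n$ this is optimal.*

*Proof.* Let $k\ge\log n$. Lemma 1, applied to all $2N$ entries, orders the sums of every entry with $O(N\log n)$ operations. Then $kN$ additions produce the output. For generic inputs the $kN$ output values differ from each other and from the inputs, so $kN$ operations are necessary.

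Let $k<\log n$. Start with $W=\{1,\dots,k\}$, and let $\hat c_{ij}$ be the $k$-th smallest sum over $W$. This is still a form of length 2, determined by known signs, and it cannot increase as $W$ grows.

In Lemma 3, assume $D\ge200k/\epsilon^2$ and take the largest $L$ with $2^L\le\epsilon^2D/(200k)$. Include $1,\dots,k$ in $W'$, and let $c'_{ij}$ be the $k$-th smallest sum over $W'$. Each list of Step 1 now has fewer than $k$ retained violators. By (1), there are at most $\epsilon h+2^LkN\le2\epsilon h$ violators. The term $200\epsilon h$ in (3) becomes $300\epsilon h$, and (3) still holds. So Lemma 3 holds with $D/k$ in place of $D$ in its bounds. Since $k<\ell$, the proof of Lemma 5 is unaffected.

Stop the final halvings when $D\le(200/\epsilon^2)\sqrt{k\ell}$. These halvings and their refreshes cost $O(N\sqrt{k\ell})$. For each entry, take the union of its live triples and its $k$ best triples over $W$. Every other triple has a sum of at least $\hat c_{ij}$. Linear-time selection within these unions therefore gives the answer, with $O(N(\sqrt{k\ell}+k))$ operations. $\square$

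## 9 Application to the k-maximum subarray problem

The closing remark of [14] concerns the factor $k$ in the cost of finding the $k$ subarrays of largest sum in an $(n,n)$-array. For the operation count, Lemma 1 alone makes the dependence on $k$ additive.

Compute the prefix sums with $O(n^2)$ operations. Every subarray sum is a form of length at most 4 in them. Lemma 1 with $w=8$ thus determines the order of all subarray sums with $O(n^2\log n)$ operations. This order identifies the $k$ best subarrays, and each of their sums takes three more operations. So $O(n^2\log n+k)$ operations suffice. The same bound holds when each subarray must be the best one disjoint from those already chosen.

## 10 Concluding remarks

The number of comparisons and additions needed for DMM and APSP lies between order $n^2$ and order $n^2\sqrt{\log n}$. We have not decided whether $O(n^2)$ suffices. The square root comes from balancing the $DN$ live triples examined at the end against the cost $(N/D)\log n$ of the pivots. Reaching $O(n^2)$ by this route would require, among other things, a cheaper way to find just those signs among the pivots that matter.

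Our rules for choosing the next operation involve exhaustive searches, so we claim no improvement in RAM time.
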